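# A CONVERSE GLIVENKO–CANTELLI THEOREM FOR INTEGRATED VOLATILITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Li, Zhang and Liu (2021) showed that a bracketing condition suffices for uniformly consistent estimation of integrated volatility functionals. We determine how far any estimator can go beyond that condition. We work in their model: càdlàg volatility and jump activity $r<2$, in any dimension, with or without microstructure noise. For every locally bounded class of test functions, the smallest asymptotic uniform error that can be guaranteed is exactly one half of the class's gap for bracketing by continuous functions. A pathwise bracketing condition is therefore necessary as well as sufficient. It follows that the continuity assumption on the occupation time cannot be dropped, that the occupation density has no $L^1$-consistent estimator even when it is known to exist, and that no rate of convergence holds over bounded Lipschitz functions. For one asset without noise, bounded classes and continuous occupation times, the same formula holds for Lipschitz volatility once $r=2$ is allowed.

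*AMS subject classifications:* 62G05, 62G20, 60G57, 60B10.

*Keywords and phrases:* Glivenko–Cantelli, bracketing, high-frequency data, lower bound, occupation measure.

## 1. Introduction.

Many measures of risk computed from high-frequency data are estimates of

$$\mathbb F g\equiv\int_0^1 g(V_s)\,ds. \tag{1.1}$$

Here $V$ is the spot covariance of a price process, possibly together with that of the observation noise, and $\mathbb F$ is its occupation measure. Li, Zhang and Liu [14] proved that a plug-in estimator of (1.1) converges uniformly over a class $\mathcal G$ when $\mathcal G$ has finitely many brackets of every size and the brackets are $\mathbb F$-almost everywhere continuous. This covers Hölder and Lipschitz-in-parameter classes. It also covers bounded monotone functions of a scalar process with a continuous occupation time. A notable feature of their theory is that the paths of $V$ need only be càdlàg.

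These conditions might reflect the method of proof, the choice of estimator, or the limits of the data. The classical analogy points to the first two. With i.i.d. observations, the Glivenko–Cantelli theorem needs no continuity, the mean of every bounded Borel function is estimable, and every density is estimable in $L^1$. Could a better estimator do as much for the occupation measure?

We show that it cannot, and we compute the shortfall. Let $\beta(\mathcal G)$ be the smallest accuracy with which, for every possible occupation measure, finitely many continuous functions approximate $\mathcal G$ from above and from below. Let $R(\mathcal G)$ be the smallest asymptotic uniform error that an estimator can guarantee under every law in the model of [14]. Theorem 1 states that, for every locally bounded class,

$$R(\mathcal G)=\tfrac12\,\beta(\mathcal G). \tag{1.2}$$

Both sides may incorporate prior knowledge that $V$ spends no time in specified Lebesgue-null sets, such as continuity of the occupation time or existence of an occupation density. The estimator of [14], slightly smoothed, has error at most $\beta(\mathcal G)$. It is therefore uniformly consistent whenever any estimator is.

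The lower bound concerns one fixed path. The usual minimax argument lets the path change with the sample size. That would not separate good classes from bad ones here, since it already rules out $g(x)=x^2$. We instead construct a continuous path that, at infinitely many sampling frequencies, yields exactly the same data as a path with a different occupation measure.

The construction uses the absence of a modulus of continuity, so we also study regular volatility, for one asset without noise and bounded classes. If jumps of activity $r=2$ are allowed and the occupation time is continuous, then (1.2) still holds, and the lower bound needs only monotone Lipschitz volatility (Theorem 2). Without that continuity, right-continuous brackets characterize the estimable classes. For example, the time spent strictly below a level is then estimable, but the time spent at or below it is not. Combining regular volatility with $r<2$ removes both this obstruction and the one to density estimation (Proposition 1).

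Earlier work on the uniform consistency of estimators of $\mathbb F$ gives sufficient conditions for particular estimators. Besides [14], this includes [13] and [8] on occupation times, [7] on volatility copulas, and the extension of [14] to pure-jump prices in [6]. The lower bounds in [2] and [11] concern rates for functionals that are known to be estimable. We know of no earlier necessary condition that applies to all estimators of a volatility occupation measure.

We draw on several ideas from outside this literature. Billingsley and Topsøe [4] characterized the classes over which weak convergence is automatically uniform, and our Lemma 1 is a quantitative form of their theorem. Van Handel [17] proved that bracketing by measurable functions is necessary for a separable bounded class to be universally Glivenko–Cantelli. Neither result concerns arbitrary estimators. Topological criteria for estimability from i.i.d. data appear in [12] and [9]. Defeating a given estimator in successive stages is a familiar device, used by Adams and Nobel [1] to rule out universal density estimation for ergodic processes. The imitation of a Brownian component by small jumps underlies lower bounds in [16] and [11].

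Section 2 presents the converse theorem. Section 3 gives applications and treats regular volatility. Section 4 concludes, and Section 5 contains the proofs.

*Notation:* On $\mathbb R^q$, $|\cdot|$ is the maximum norm and $Q(x,s)$ is the closed cube with center $x$ and radius $s$. We write $\pi$ for the Prokhorov metric, $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$, and $\|\mu-\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu g-\nu g|$. The occupation measure of a path $U$ is $\mathbb F_U$.

## 2. A converse theorem for integrated functionals.

Section 2.1 describes the model, Section 2.2 defines the two sides of (1.2), and Section 2.3 states the theorem.

### 2.1. *The setting.*

Let $X$ be a $d$-dimensional Itô semimartingale,

$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta 1_{\{|\delta|\le1\}})\star(\mathfrak p-\mathfrak q)_t+(\delta1_{\{|\delta|>1\}})\star\mathfrak p_t,$$

where $\mathfrak p$ is a Poisson random measure with compensator $\mathfrak q(dt,dz)=dt\otimes\Lambda(dz)$ and $\delta$ is predictable. Put $c=\sigma\sigma^\top$, let $\mathcal C$ be the cone of positive definite matrices, and fix $r\in(0,2]$.

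**Assumption 1.** *The processes $b$ and $\sigma$ are adapted, càdlàg and locally bounded. There are stopping times $\tau_m\uparrow\infty$, bounded $\Lambda$-integrable functions $D_m$, and compact convex sets $\mathcal K_m\subset\mathcal C$ such that $|\delta(t,z)|^r\le D_m(z)$ and $c_t\in\mathcal K_m$ for $t\le\tau_m$.*

Without noise, the data are $(X_{i/n})_{0\le i\le n}$, and we set $V=c$ and $\mathcal V=\mathcal C$. With noise, the data are $(X_{i/n}+\epsilon_i)_{0\le i\le n}$, and we set $V=(c,v)$ and $\mathcal V=\mathcal C\times\mathcal C$, where $v$ is as follows.

**Assumption 2.** *Given the $\sigma$-field of the latent processes, the $\epsilon_i$ are independent and centered, and their moments of each order are locally bounded. The conditional covariance of $\epsilon_i$ is $v_{i/n}$, where $v$ is adapted and càdlàg, and $v_t\in\mathcal K_m$ for $t\le\tau_m$.*

For $r<2$ these are the assumptions of [14]. In both cases $\mathcal V$ is an open convex subset of some $\mathbb R^q$.

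To express prior knowledge about $\mathbb F$, fix any collection $\mathcal N$ of Lebesgue-null Borel subsets of $\mathcal V$. Let $\mathcal M$ be the set of probability measures with compact support in $\mathcal V$ that vanish on every member of $\mathcal N$. The main choices are:

- $\mathcal N=\emptyset$, which imposes nothing;
- the level sets of a scalar function $h$, such as a beta or a correlation, which makes the occupation time of $h(V)$ continuous;
- all Lebesgue-null Borel sets, which gives $\mathbb F$ a density.

A Borel set is *negligible* if every $\mu\in\mathcal M$ vanishes on it. Negligible sets are Lebesgue-null and are closed under countable unions.

For the rest of Section 2, $r<2$. We let $\mathcal P$ be the set of laws that satisfy Assumption 1, and Assumption 2 if there is noise, and for which $\mathbb F\in\mathcal M$ almost surely.

A deterministic continuous path $V$ in $\mathcal V$ with $\mathbb F_V\in\mathcal M$ defines a *Gaussian law* $\mathbb P_V\in\mathcal P$. Under it, $X_t=\int_0^tc_s^{1/2}dW_s$, and any noise variables are independent $N(0,v_{i/n})$ and independent of $X$.

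We use one result from [14], namely equation (3.5) and Proposition 1(a) there. It provides a spot estimator $\widehat V$, constant on finitely many deterministic intervals, such that

$$\sup_t|\widehat V_t-\overline V_t|\xrightarrow{\mathbb P}0. \tag{2.1}$$

Here $\overline V_t$ is a weighted average of $V$ with nonnegative weights. Uniformly in $t$, it involves only times within $o(1)$ of $t$, and time $1$ has weight $o(1)$.

The estimator of [14] is $\mathbb F_n=\mathbb F_{\widehat V}$. Let $\widetilde{\mathbb F}_n$ be its convolution with the uniform law on $Q(0,1/n)$, replaced by a fixed member of $\mathcal M$ if its support leaves $\mathcal V$. The smoothing serves only to ensure that $\widetilde{\mathbb F}_n\in\mathcal M$.

### 2.2. *Asymptotic error and the bracketing gap.*

Let $\mathcal G$ be a class of Borel functions on $\mathcal V$. We assume it is *locally bounded*, meaning that $\sup_{g\in\mathcal G}|g|$ is bounded on compact sets. An *estimator* $T$ assigns to each $n$ and $g$ a Borel function $T_ng$ of the data. It need not be a measure, or even linear in $g$. Define

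$$e(T,\mathbb P)=\inf\{a\ge0:\ \mathbb P(\|T_n-\mathbb F\|_{\mathcal G}>a)\to0\},\qquad R(\mathcal G)=\inf_T\sup_{\mathbb P\in\mathcal P}e(T,\mathbb P). \tag{2.2}$$

For uncountable $\mathcal G$, the supremum over $g$ in (2.2) is the essential supremum of the family of random variables. The limit in $n$ is taken separately for each law. We call $\mathcal G$ *estimable* if some $T$ has $e(T,\mathbb P)=0$ for every law in the model.

For $\mu\in\mathcal M$, let $\beta(\mathcal G,\mu)$ be the infimum of the $\varepsilon>0$ with the following property. There are an open set $O\supset\operatorname{supp}\mu$ in $\mathcal V$ and a finite set $\mathcal B$ of continuous functions on $\mathcal V$ such that each $g\in\mathcal G$ has $l,u\in\mathcal B$ with

$$l\le g\le u\ \text{ on $O$ outside a negligible set},\qquad \mu(u-g)\le\varepsilon,\qquad\mu(g-l)\le\varepsilon. \tag{2.3}$$

The negligible set may depend on $g$. The *bracketing gap* is

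$$\beta(\mathcal G)=\sup_{\mu\in\mathcal M}\beta(\mathcal G,\mu)\in[0,\infty].$$

The condition $\beta(\mathcal G)=0$ is a pathwise version of Assumptions 2 and 3 of [14]. As there, the brackets depend on the occupation measure, and the upper and lower brackets are chosen separately. By Lemma 1, allowing locally bounded, $\mu$-almost everywhere continuous brackets does not change the gap. Our condition is weaker in two respects: the number of brackets may depend on $\mu$, and the inequalities are needed only near the support and outside negligible sets.

### 2.3. *The smallest asymptotic error.*

**Theorem 1.** *Let $r<2$ and let $\mathcal G$ be locally bounded. With or without noise, $R(\mathcal G)=\beta(\mathcal G)/2$. More precisely:*

*(a) For every estimator $T$ and every $0\le a<\beta(\mathcal G)/2$, there is a Gaussian law $\mathbb P_V\in\mathcal P$ such that*

$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal G}\ \mathbb P_V\big(|T_ng-\mathbb Fg|>a\big)\ge\tfrac12. \tag{2.4}$$

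*This remains true if $T_n$ is also given the exact values of $V_{i/n}$ and $\int_0^{i/n}V_s\,ds$ for $0\le i\le n$.*

*(b) There is an estimator $T^\circ$ with $e(T^\circ,\mathbb P)\le\beta(\mathcal G)/2$ for all $\mathbb P\in\mathcal P$.*

*(c) For all $\mathbb P\in\mathcal P$, $e(\widetilde{\mathbb F},\mathbb P)\le\beta(\mathcal G)$.*

Part (a) uses no drift, jumps or leverage, and it persists when the sampling error is removed. The estimator in (b) is given by (5.2) below. It establishes the constant and is not meant for computation.

**Corollary 1.** *Under the conditions of Theorem 1, the following are equivalent:*

*(i) $\mathcal G$ is estimable;*

*(ii) $\beta(\mathcal G)=0$;*

*(iii) $\sup_{g\in\mathcal G}|\widetilde{\mathbb F}_ng-\mathbb Fg|\to0$ in outer probability under every $\mathbb P\in\mathcal P$;*

*(iv) some $T$ satisfies $\sup_{g\in\mathcal G}\mathbb P_V(|T_ng-\mathbb Fg|>a)\to0$ for every $a>0$ and every Gaussian law $\mathbb P_V\in\mathcal P$.*

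In (iv) the supremum is outside the probability. With i.i.d. data, every bounded class has that property by Chebyshev's inequality. Here it already forces bracketing.

## 3. Applications.

Section 3.1 applies Theorem 1 to three natural extensions of [14]. Section 3.2 examines what is gained from regular volatility.

### 3.1. *Limits of the theory for càdlàg volatility.*

**Example 1 (No prior knowledge).** If $\mathcal N=\emptyset$, then

$$\beta(\mathcal G)=\sup_{x\in\mathcal V}\ \limsup_{y\to x}\ \sup_{g\in\mathcal G}|g(y)-g(x)|. \tag{3.1}$$

The estimable classes are thus exactly the equicontinuous ones, such as the two smooth classes in [14].

For scalar $c$ and a fixed level $x>0$, the indicator of $(0,x]$ has gap one. The best guaranteed error for the occupation time $\int_0^11_{\{c_s\le x\}}ds$ is therefore $1/2$, which is attained by ignoring the data and reporting $1/2$. No change of estimator can remove the continuity condition from Theorems 3 and 5 of [14] or Theorem 1 of [13], even for convergence at a single level. □

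**Example 2 (Occupation densities).** Let $\mathcal N$ be arbitrary. Let $A\subset\mathcal V$ be compact and nowhere dense, with positive Lebesgue measure, and let $\mu$ be uniform on $A$. A continuous function that lies below $1_A$ almost everywhere on an open set is nonpositive there. Hence $\beta(\{1_A\})=1$ and $R(\{1_A\})=1/2$.

This holds in particular when $\mathbb F$ is known to have a density. An $L^1$-consistent estimator of that density would give a consistent estimator of $\mathbb F(A)$, so none exists. □

**Example 3 (Rates).** Let $\mathcal N$ be arbitrary, and let $\mathcal G$ consist of the $1$-Lipschitz functions bounded by one. This class is estimable. However, there is no estimator $T$ and positive sequence $a_n\to0$ such that $\|T_n-\mathbb F\|_{\mathcal G}=O_p(a_n)$ under every law in $\mathcal P$.

To see this, take $A$ from Example 2 and put $f_n=(\sqrt{a_n}-\operatorname{dist}(\cdot,A))^+$. Then $f_n\in\mathcal G$ for large $n$, and $f_n/\sqrt{a_n}\to1_A$ boundedly. Hence $T_nf_n/\sqrt{a_n}$ would be consistent for $\mathbb F(A)$. □

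### 3.2. *Regular volatility.*

In this subsection $d=1$, there is no noise, and $\mathcal G$ is uniformly bounded.

**Assumption 3.** *For some $p\in[1,\infty)$, the path of $c$ almost surely has finite $p$-variation on $[0,1]$.*

The value of $p$ need not be known. The assumption holds for semimartingales and for Hölder paths of any order, including those of rough volatility models.

Let $\mathcal P_r^{\rm reg}$ be the set of laws satisfying Assumptions 1 and 3 with $\mathbb F\in\mathcal M$ almost surely. Define $R_r^{\rm reg}(\mathcal G)$ by (2.2) with this set in place of $\mathcal P$. The case $r=2$ is the usual general condition on the jumps of an Itô semimartingale. It is excluded in [14] and allowed in Theorem 1 of [13].

Define $\beta^+(\mathcal G,\mu)$ and $\beta^+(\mathcal G)$ as in Section 2.2, with bounded right-continuous brackets in place of continuous ones.

**Theorem 2.** *Let $d=1$, let there be no noise, and let $\mathcal G$ be uniformly bounded.*

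*(a) The class $\mathcal G$ is estimable over $\mathcal P_2^{\rm reg}$ if and only if $\beta^+(\mathcal G)=0$. Moreover,*

$$\tfrac12\beta^+(\mathcal G)\le R_2^{\rm reg}(\mathcal G)\le\beta^+(\mathcal G).$$

*The lower bound holds in the form (2.4) even among laws for which $c$ is deterministic, nondecreasing and Lipschitz, and $X$ is a martingale with independent increments.*

*(b) If every singleton is negligible, then $\beta^+(\mathcal G)=\beta(\mathcal G)$ and $R_2^{\rm reg}(\mathcal G)=\beta(\mathcal G)/2$.*

For comparison, we record what happens when regular volatility is combined with $r<2$. Part (a) below is in the spirit of Theorem 6 of [13]. The necessity argument in part (b) is classical; see [12].

**Proposition 1.** *Let $d=1$ and $r<2$, let there be no noise, and consider the model $\mathcal P_r^{\rm reg}$.*

*(a) If $\mathcal N$ contains all Lebesgue-null Borel sets, then $\mathbb F$ can be estimated consistently in total variation.*

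*(b) If $\mathcal N=\emptyset$, then a bounded Borel function is estimable if and only if it is of Baire class one, that is, a pointwise limit of continuous functions.*

For one asset without noise, the results combine as follows.

| Volatility | Jumps | Estimable bounded $g$ when $\mathcal N=\emptyset$ | Occupation density, if known to exist, estimable in $L^1$ |
|---|---|---|---|
| càdlàg | $r<2$, or none | continuous | no |
| finite $p$-variation | $r=2$ | right-continuous | no |
| finite $p$-variation | $r<2$ | Baire class one | yes |

For the second row, a right-continuous $g$ is its own bracket. Conversely, (2.3) for the point mass at $x$ forces right continuity at $x$. The last entry of that row follows from Theorem 2(b) and Example 2.

The density estimator of [13] is analyzed under both semimartingale volatility and $r<2$. The table shows that a guarantee for all occupation densities needs restrictions of both kinds.

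## 4. Conclusion.

Under the assumptions of [14], pathwise bracketing by continuous functions characterizes the locally bounded classes that can be estimated uniformly, and half the bracketing gap is the exact error for all the others. In the scalar case without noise, and for bounded classes, unrestricted jump activity produces the same error with Lipschitz volatility when the occupation time is continuous. When atoms are allowed in that model, we have characterized the estimable classes but determined the error only up to a factor of two.

## 5. Proofs.

### 5.1. *Proofs for Section 2.*

For compactly supported probability measures, let $\rho(\mu,\nu)$ be $\pi(\mu,\nu)$ plus the Hausdorff distance between the convex hulls of the two supports. If $\rho(\nu_m,\mu)\to0$ with $\mu\in\mathcal M$, the supports eventually lie in one compact subset of $\mathcal V$.

For a relatively compact Borel set $B\subset\mathcal V$ that is not negligible, let $\operatorname{ess\,sup}_Bg$ be the least $y$ such that $B\cap\{g>y\}$ is negligible. For every $\eta>0$,

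$$\text{some }\lambda\in\mathcal M\text{ has }\lambda(B)=1\text{ and }\lambda g\ge\operatorname{ess\,sup}_Bg-\eta. \tag{5.1}$$

Indeed, some member of $\mathcal M$ charges $B\cap\{g>\operatorname{ess\,sup}_Bg-\eta\}$, and we may condition it on that set.

**Lemma 1.** *For $\mu\in\mathcal M$,*

$$\beta(\mathcal G,\mu)=\lim_{s\downarrow0}\ \sup\{\|\nu-\mu\|_{\mathcal G}:\nu\in\mathcal M,\ \rho(\nu,\mu)\le s\}.$$

*The gap is unchanged if locally bounded, $\mu$-almost everywhere continuous Borel brackets are allowed. If $\mathcal G$ is uniformly bounded, $\rho$ may be replaced by $\pi$.*

**Proof.** *Step 1.* Suppose that (2.3) holds with brackets of the more general kind, and let $\nu_m\in\mathcal M$ satisfy $\rho(\nu_m,\mu)\to0$. Then $\nu_m(O)\to1$, and $\nu_mf\to\mu f$ for each $f\in\mathcal B$. For large $m$ and a constant $K$ independent of $g$,

$$\nu_mg-\mu g\le(\nu_mu-\mu u)+\varepsilon+K\nu_m(O^c).$$

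The same argument applies to $l$. Since $\mathcal B$ is finite, $\limsup_m\|\nu_m-\mu\|_{\mathcal G}\le\varepsilon$. If $\mathcal G$ is bounded by $M$, we can truncate the brackets at $\pm M$, and weak convergence then suffices.

*Step 2.* Fix small $s,\eta>0$. Cover $\operatorname{supp}\mu$ by finitely many open cubes $B_i$ of radius $s$ centered in it. Choose continuous $\varphi_i\ge0$ that vanish outside $B_i$ and sum to one on an open set $O\supset\operatorname{supp}\mu$.

Given $g$, let $y_i$ be $\operatorname{ess\,sup}_{B_i}g$ rounded up to a multiple of $\eta$, and put $u=\sum_iy_i\varphi_i$. By local boundedness, only finitely many functions $u$ arise. Also, $g\le u$ on $O$ outside a negligible set.

Take $\lambda_i$ from (5.1) for $B_i$, and let $\nu=\sum_i(\mu\varphi_i)\lambda_i\in\mathcal M$. This measure is obtained from $\mu$ by moving mass a distance at most $2s$, so $\rho(\nu,\mu)\le4s$. Moreover,

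$$\mu(u-g)\le\nu g-\mu g+2\eta.$$

Applying the construction to $-g$ gives lower brackets. Letting $\eta$ and $s$ tend to zero shows that $\beta(\mathcal G,\mu)$ is at most the stated limit. Together with Step 1 and $\pi\le\rho$, this proves all the claims. □

**Proof of Theorem 1(b) and (c).** We may assume $\beta\equiv\beta(\mathcal G)<\infty$.

*Step 1.* Every subsequence has a further subsequence along which (2.1) holds almost surely. We work along it, and claim that $\rho(\widetilde{\mathbb F}_n,\mathbb F)\to0$ almost surely.

First, $\widehat V_t\to V_t$ for almost every $t$, so $\mathbb F_n\to\mathbb F$ weakly. This also places $\operatorname{supp}\mathbb F$ within $o(1)$ of $\operatorname{supp}\mathbb F_n$. Next, right continuity gives $V_t\in\operatorname{supp}\mathbb F$ for $t<1$. Hence (2.1) places $\operatorname{supp}\mathbb F_n$ within $o(1)$ of the convex hull of $\operatorname{supp}\mathbb F$. The smoothing moves mass by at most $1/n$, and the claim follows.

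Lemma 1 now gives $\limsup_n\|\widetilde{\mathbb F}_n-\mathbb F\|_{\mathcal G}\le\beta$ almost surely along the subsequence. The essential supremum in (2.2) is measurable and almost surely at most the ordinary one. This proves (c).

*Step 2.* The next construction adapts McShane's extension formula [15] and rests on the intersection property of balls in $\ell^\infty$ [3]. For $\mu\in\mathcal M$ and $s\ge0$, let

$$w_\mu(s)=\inf_{s'>s}\sup\{\|\nu-\mu\|_{\mathcal G}:\nu\in\mathcal M,\ \rho(\nu,\mu)\le2s'\},\qquad \kappa_\mu(s)=\max\{w_\mu(s),\beta\}-\tfrac\beta2.$$

The function $\kappa_\mu$ is nondecreasing and right-continuous, with values in $[\beta/2,\infty]$. By Lemma 1, $\kappa_\mu(0)=\beta/2$. For $\nu\in\mathcal M$, define

$$\Psi(\nu)g=\inf_{\mu\in\mathcal M}\{\mu g+\kappa_\mu(\rho(\nu,\mu))\},\qquad T_n^\circ=\Psi(\widetilde{\mathbb F}_n). \tag{5.2}$$

The map $\nu\mapsto\Psi(\nu)g$ is an infimum of upper semicontinuous functions, and hence is Borel.

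Take $\mu,\mu'\in\mathcal M$ and put $s=\rho(\nu,\mu)$ and $s'=\rho(\nu,\mu')$. If $s\ge s'$, then $\rho(\mu,\mu')\le2s$, so

$$\|\mu-\mu'\|_{\mathcal G}\le w_\mu(s)\le\kappa_\mu(s)+\kappa_{\mu'}(s').$$

The outer inequality is symmetric, so it also holds if $s<s'$. Thus $\mu'g+\kappa_{\mu'}(s')\ge\mu g-\kappa_\mu(s)$ for every $\mu'$. Combining this with (5.2) gives

$$\|\Psi(\nu)-\mu\|_{\mathcal G}\le\kappa_\mu(\rho(\nu,\mu))\quad\text{for all }\mu,\nu\in\mathcal M. \tag{5.3}$$

Taking $\mu=\nu$ shows that $\Psi$ is finite. Taking $\nu=\widetilde{\mathbb F}_n$ and $\mu=\mathbb F$, and arguing as in Step 1, proves (b). □

The lower bound needs three lemmas on deterministic paths. Call a continuous path in $\mathbb R^q$ *admissible* if it spends zero time in each member of $\mathcal N$. Two paths $U,V$ on $[0,1]$ *agree on* a finite set $S$ if

$$U_t=V_t\quad\text{and}\quad\int_0^tU_s\,ds=\int_0^tV_s\,ds\qquad\text{for all }t\in S.$$

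If $S$ contains $\{i/n:0\le i\le n\}$, the data at frequency $n$ have the same distribution under $\mathbb P_U$ and $\mathbb P_V$. This includes the additional values allowed in Theorem 1(a).

The first lemma is a form of a known representation of measures by continuous curves; see Section 9.7 of [5].

**Lemma 2.** *Let $\lambda$ be a measure of finite mass $\ell>0$ whose support is a nondegenerate cube $Q$, and let $x,y\in Q$. There is a continuous path $[0,\ell]\to Q$ from $x$ to $y$ with occupation measure $\lambda$.*

**Proof.** Let $H:[0,1]\to Q$ be a Hilbert curve. It is continuous and onto, and the image of every nondegenerate interval contains a subcube. After precomposing it with a piecewise linear surjection with nonzero slopes, we may also assume $H(0)=x$ and $H(1)=y$.

Enumerate the nondegenerate closed rational subintervals of $[0,1]$ as $I_1,I_2,\dots$. On $H(I_j)$, the map $s_j(z)=\min\{t\in I_j:H(t)=z\}$ is lower semicontinuous. Put

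$$\psi_j=\frac{2^{-j}1_{H(I_j)}}{\sum_i2^{-i}1_{H(I_i)}},\qquad\lambda'=\sum_j(\psi_j\lambda)\circ s_j^{-1}.$$

Then $H$ maps $\lambda'$ to $\lambda$, and $\lambda'(I_j)>0$ for every $j$. The quantile function $f:[0,\ell]\to[0,1]$ of $\lambda'$ is therefore continuous, with $f(0)=0$ and $f(\ell)=1$. The required path is $H\circ f$. □

The next lemma changes the occupation measure while moving the path only slightly.

**Lemma 3.** *Let $V$ be admissible, $\nu\in\mathcal M$, $\varepsilon>0$ and $\theta\in(0,1)$. Suppose that under some coupling of $\mathbb F_V$ and $\nu$ the distance exceeds $\varepsilon$ with probability at most $\theta$. Then some admissible $U$ satisfies*

$$\|U-V\|_\infty\le3\varepsilon,\qquad\|\mathbb F_U-\nu\|_{TV}\le2\theta.$$

**Proof.** Realize the coupling as $(V_\tau,Z)$ with $\tau$ uniform on $[0,1]$. Partition $[0,1]$ into intervals $I_j=[t_j,t_{j+1}]$ on which $|V-V_{t_j}|\le\varepsilon$. The measure

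$$\nu_j(\cdot)=\mathbb P(\tau\in I_j,\ |Z-V_\tau|\le\varepsilon,\ Z\in\cdot\,)$$

is dominated by $\nu$ and carried by $Q_j=Q(V_{t_j},2\varepsilon)$. Add to $(1-\theta)\nu_j$ the positive multiple of Lebesgue measure on $Q_j$ that brings its mass to $t_{j+1}-t_j$. By Lemma 2, the result is the occupation measure of a path on $I_j$ from $V_{t_j}$ to $V_{t_{j+1}}$.

Concatenating these paths gives an admissible $U$ within $3\varepsilon$ of $V$. Both $\mathbb F_U$ and $\nu$ dominate $(1-\theta)\sum_j\nu_j$, whose mass is at least $(1-\theta)^2\ge1-2\theta$. □

The third lemma gives one path the data of another while almost preserving its occupation measure. The essential point is that the bounds do not depend on $S$.

**Lemma 4.** *Let $U,V$ be admissible with $\|U-V\|_\infty\le\varepsilon$, where $\varepsilon>0$. Let $\theta\in(0,1)$ and let $S\subset[0,1]$ be finite. Then some admissible $V'$ agrees with $U$ on $S$ and satisfies*

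$$\|V'-V\|_\infty\le7\varepsilon/\theta,\qquad\operatorname{Leb}\{t:V'_t\ne V_t\}\le\theta.$$

**Proof.** Enlarge $S$ so that it contains $0$ and $1$, and so that $|V-V_s|\le\varepsilon$ on each interval $I=[s,t]$ between consecutive points. Fix such an interval and let $\ell$ be its length. Let $E$ be the union of its initial and final subintervals of length $\theta\ell/2$. Put $V'=V$ on $I\setminus E$, and define

$$z=\frac1{\theta\ell}\Big(\int_EV_y\,dy+\int_I(U_y-V_y)\,dy\Big).$$

Then $|z-V_s|\le2\varepsilon/\theta$. The cube $Q=Q(z,4\varepsilon/\theta)$ therefore contains all values of $U$ and $V$ on $I$.

On each of the two pieces of $E$, use Lemma 2 to define $V'$ with occupation measure uniform on $Q$. Choose the endpoints so that $V'_s=U_s$, $V'_t=U_t$, and $V'$ is continuous. The integral of $V'$ over $E$ is $\theta\ell z$, so $V'$ and $U$ have the same integral over $I$.

The new pieces spend zero time in Lebesgue-null sets, so $V'$ is admissible. On those pieces, $|V'-V|\le4\varepsilon/\theta+2\varepsilon/\theta+\varepsilon\le7\varepsilon/\theta$. □

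**Proof of Theorem 1(a).** Suppose, to the contrary, that every admissible path $U$ in $\mathcal V$ satisfies

$$\limsup_n\sup_g\mathbb P_U(|T_ng-\mathbb F_Ug|>a)<\tfrac12. \tag{5.4}$$

*Step 1: the initial path.* By Lemma 1, there are $\gamma>0$ and $\mu,\nu_m\in\mathcal M$ such that $\rho(\nu_m,\mu)\to0$ and $\|\nu_m-\mu\|_{\mathcal G}>2a+\gamma$ for all $m$.

Let $\mathcal K_0$ be the convex hull of $\operatorname{supp}\mu$. Choose $\eta>0$ so that its closed $2\eta$-neighborhood $\mathcal K$ lies in $\mathcal V$. We may assume that every $\nu_m$ is carried by $\mathcal K$. Let $M$ bound $\mathcal G$ on $\mathcal K$. Fix $\theta\in(0,1/3)$ with $18M\theta<\gamma$, and put $\theta_k=2^{-k}\theta$.

Cover $\mathcal K_0$ by finitely many closed cubes of radius $\eta$ centered in it. Since $\mathcal K_0$ is connected, they can be listed, with repetitions, as $Q_1,\dots,Q_N$ so that consecutive cubes meet. Write $\mu=\sum_j\mu_j$ with $\mu_j\ge0$ carried by $Q_j$. Apply Lemma 2 to each measure $(1-\theta)\mu_j+(\theta/N)\operatorname{Unif}(Q_j)$ and concatenate the paths. This gives an admissible $V^0$ within $\eta$ of $\mathcal K_0$ such that $\|\mathbb F_{V^0}-\mu\|_{TV}\le\theta$.

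*Step 2: the induction.* Put $S_0=\{0,1\}$ and $n_0=1$. For $k\ge1$ we construct admissible paths $U^k,V^k$, a function $g_k\in\mathcal G$ and an integer $n_k>n_{k-1}$. With $S_k=S_{k-1}\cup\{i/n_k:0\le i\le n_k\}$, they will satisfy:

(I) $V^k$ agrees with $V^{k-1}$ on $S_{k-1}$, and with $U^k$ on $S_k$;

(II) $U^k$ and $V^k$ are uniformly within $2^{-k}\eta$ of $V^{k-1}$, and $\operatorname{Leb}\{V^k\ne V^{k-1}\}\le\theta_k$;

(III) $|\mathbb F_{U^k}g_k-\mu g_k|>2a+4M\theta$;

(IV) $\mathbb P_{U^k}(|T_{n_k}g_k-\mathbb F_{U^k}g_k|\le a)>1/2$.

By (II), all these paths stay in $\mathcal K$, and $\|\mathbb F_{V^k}-\mu\|_{TV}\le2\theta$.

Suppose that stage $k-1$ is complete, and set $\varepsilon=2^{-k}\eta\theta\theta_k/168$. Pick $\nu=\nu_m$ with $\pi(\nu,\mu)<\min(\varepsilon,\theta)$, and pick $g_k$ with $|\nu g_k-\mu g_k|>2a+\gamma$. Couple $\mathbb F_{V^{k-1}}$ maximally with $\mu$, and couple $\mu$ with $\nu$ by Strassen's theorem. In the resulting coupling of $\mathbb F_{V^{k-1}}$ and $\nu$, the distance exceeds $\varepsilon$ with probability at most $3\theta$. Lemma 3 gives an admissible $U'$ with

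$$\|U'-V^{k-1}\|_\infty\le3\varepsilon,\qquad\|\mathbb F_{U'}-\nu\|_{TV}\le6\theta.$$

By Lemma 4, we can change $U'$ on a set of measure at most $\theta$ to obtain an admissible $U^k$ that agrees with $V^{k-1}$ on $S_{k-1}$. It satisfies

$$\|U^k-V^{k-1}\|_\infty\le24\varepsilon/\theta\le2^{-k}\eta,\qquad\|\mathbb F_{U^k}-\nu\|_{TV}\le7\theta.$$

Hence $|\mathbb F_{U^k}g_k-\nu g_k|\le14M\theta$, which gives (III). By (5.4) for $U^k$, some $n_k>n_{k-1}$ satisfies (IV).

Finally, use Lemma 4 to change $V^{k-1}$ on a set of measure at most $\theta_k$, obtaining an admissible $V^k$ that agrees with $U^k$ on $S_k$. However large $n_k$ is,

$$\|V^k-V^{k-1}\|_\infty\le\frac{168\,\varepsilon}{\theta\theta_k}=2^{-k}\eta.$$

This proves (I) and (II).

*Step 3: the limit.* By (II), $V^k$ converges uniformly to a continuous path $V$ in $\mathcal K$, and $\operatorname{Leb}\{V\ne V^k\}\le2^{-k}\theta$. Thus $V$ is admissible and $\|\mathbb F_V-\mu\|_{TV}\le2\theta$. By (III), $|\mathbb F_{U^k}g_k-\mathbb F_Vg_k|>2a$.

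By (I), $V$ agrees with $U^k$ on $S_k$ for every $k$. The statistic $T_{n_k}g_k$ therefore has the same distribution under $\mathbb P_V$ and $\mathbb P_{U^k}$. Now (IV) gives

$$\mathbb P_V(|T_{n_k}g_k-\mathbb F_Vg_k|>a)>\tfrac12\quad\text{for all }k,$$

which contradicts (5.4) for $V$. □

**Proof of Corollary 1.** Under (ii), Lemma 1 shows that $(\nu,\mu)\mapsto\|\nu-\mu\|_{\mathcal G}$ is continuous on the separable space $(\mathcal M,\rho)^2$. The ordinary supremum in (iii) is therefore measurable, and (iii) follows from Theorem 1(c). The implications (iii) ⇒ (i) ⇒ (iv) are immediate. Theorem 1(a) gives (iv) ⇒ (ii). □

### 5.2. *Proofs for Section 3.1.*

**Proof of (3.1).** Lemma 1 applied to point masses shows that $\beta(\mathcal G)$ is at least the right side. For the converse, let $\rho(\nu_m,\mu)\to0$ and $g_m\in\mathcal G$. By Skorokhod's representation, there are $Z_m\sim\nu_m$ and $Z\sim\mu$ with $Z_m\to Z$ almost surely. These variables eventually lie in a common compact set. The reverse Fatou lemma then bounds $\limsup_m\mathbb E|g_m(Z_m)-g_m(Z)|$ by the right side of (3.1). Lemma 1 completes the proof. □

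### 5.3. *Proofs for Section 3.2.*

Here $M$ bounds $\mathcal G$, and $K$ denotes a constant whose value may vary. We begin with a one-sided form of Lemma 1.

**Lemma 5.** *Let $\mu\in\mathcal M$ and $s>0$. Then $\beta^+(\mathcal G,\mu)\le\sup_\nu\|\nu-\mu\|_{\mathcal G}$, where $\nu$ ranges over the members of $\mathcal M$ that admit a coupling $Y\sim\mu$, $Z\sim\nu$ with $0\le Z-Y\le s$.*

**Proof.** Cover a neighborhood of $\operatorname{supp}\mu$ by $N$ consecutive half-open intervals of length at most $s$, with closures in $(0,\infty)$. Call these the coarse intervals. Fix $\eta>0$. Using quantiles of $\mu$, subdivide them into finitely many cells $[y_i,y_{i+1})$ whose interiors have $\mu$-mass at most $\eta/N$. Let $z_i$ be the right endpoint of the coarse interval containing cell $i$.

Given $g$, put $t_i=\operatorname{ess\,sup}_{[y_i,z_i)}g$. On cell $i$, let $u$ equal $t_i$ rounded up to a multiple of $\eta$, and let $u=0$ off the cells. This produces finitely many right-continuous upper brackets.

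Take $\lambda_i$ from (5.1) for $[y_i,z_i)$. Redistribute the atom of $\mu$ at $y_i$ according to $\lambda_i$. If $y_{i+1}<z_i$, redistribute the mass of $(y_i,y_{i+1})$ according to $\lambda_{i+1}$. Otherwise leave that mass in place. The resulting $\nu\in\mathcal M$ admits the required coupling.

Within a coarse interval, the differences $t_i-t_{i+1}$ are nonnegative and sum to at most $2M$. On its last cell, $t_i-g\le2M$. Therefore

$$\mu(u-g)\le\nu g-\mu g+2\eta+4M\eta.$$

Apply the same construction to $-g$, and let $\eta\downarrow0$. □

For the upper bounds, divide the increments into consecutive blocks of $k_n=\lfloor n^{3/4}\rfloor$. For $t$ in a complete block, let $\hat c_t=(n/k_n)\sum_i(\Delta_i^nX)^2$, with the sum taken over that block. Put $\hat c_t=0$ on the incomplete last block. Set $\ell_n=1/\log n$ and

$$\mathbb F_n^+=\mathbb F_{\hat c}*\operatorname{Unif}[\ell_n,2\ell_n]\in\mathcal M.$$

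**Lemma 6.** *Under Assumptions 1 and 3, $\hat c-c=\xi^n+\zeta^n$, where $\zeta^n\ge0$, and where $\xi^n/\ell_n\to0$ and $\zeta^n\to0$ in $\mathbb P\otimes\operatorname{Leb}$ measure. If $r<2$, then also $\zeta^n/\ell_n\to0$ in that sense.*

**Proof.** By localization (Section 4.4.1 of [10]), assume that $b$ and $c$ are bounded and that $|\delta|\le\Gamma$, where $\Gamma$ is bounded and $\int\Gamma^rd\Lambda<\infty$. Write $X=X_0+X^c+Z$, where $X^c=\int\sigma\,dW$ and $Z$ is the sum of a process with bounded drift and the martingale $J=\delta\star(\mathfrak p-\mathfrak q)$.

The incomplete block has vanishing length and can be ignored. On a complete block, let $\bar c$ be the average of $c$, and put

$$\zeta^n=\frac n{k_n}\sum_i(\Delta_i^nZ)^2,\qquad
\xi^n=\Big(\frac n{k_n}\sum_i(\Delta_i^nX^c)^2-\bar c\Big)+\frac{2n}{k_n}\sum_i\Delta_i^nX^c\,\Delta_i^nZ+(\bar c-c).$$

The first term of $\xi^n$ is a sum of martingale differences and has $L^2$ norm at most $Kk_n^{-1/2}$. In the second term, the drift contributes at most $Kn^{-1/2}$ in $L^1$. The products $\Delta_i^nX^c\Delta_i^nJ$ are martingale differences, since $X^c$ and $J$ are orthogonal. Their second moments are at most $Kn^{-3/2}$, because

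$$\mathbb E(\Delta_i^nX^c)^4\le Kn^{-2},\qquad \mathbb E(\Delta_i^nJ)^4\le Kn^{-1}.$$

They therefore contribute at most $Kn^{-1/8}$ in $L^2$. For the third term, apply Hölder's inequality to the oscillations of $c$ on the blocks. This bounds $\int|\bar c-c|\,dt$ by $\lfloor n/k_n\rfloor^{-1/p}$ times the $p$-variation seminorm of $c$. Hence $\xi^n/\ell_n\to0$.

Now let $\eta_n=n^{-1/10}$. A given block contains a Poisson point with $\Gamma(z)>\eta_n$ with probability at most $K(k_n/n)\eta_n^{-2}\to0$. Outside that event, the increments of $Z$ in the block are those of $(\delta1_{\{\Gamma\le\eta_n\}})\star(\mathfrak p-\mathfrak q)$ plus a drift bounded by $K/\eta_n$. There, $\zeta^n$ equals a nonnegative variable whose mean is at most

$$2\int_{\{\Gamma\le\eta_n\}}\Gamma^2\,d\Lambda+\frac K{n\eta_n^2}.$$

This tends to zero. If $r<2$, the integral is at most $K\eta_n^{2-r}$, so the bound is $o(\ell_n)$. □

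**Proof of Theorem 2.** *Step 1: the upper bound in (a).* Every subsequence has a further subsequence along which the convergences in Lemma 6 hold almost everywhere. Along it, almost surely and for almost every $t$, the interval $[\hat c_t+\ell_n,\hat c_t+2\ell_n]$ eventually lies to the right of $c_t$ and shrinks to $c_t$.

Thus, on one event of probability one, $\mathbb F_n^+f\to\mathbb Ff$ for every bounded right-continuous $f$. Step 1 of the proof of Lemma 1 then gives $\limsup_n\|\mathbb F_n^+-\mathbb F\|_{\mathcal G}\le\beta^+(\mathcal G)$. Hence $e(\mathbb F^+,\mathbb P)\le\beta^+(\mathcal G)$.

*Step 2: the volatility paths for the lower bound.* Let $0\le a<\beta^+(\mathcal G)/2$. Suppose that, for some $T$, the limit superior in (2.4) is below $1/2$ under every law of the kind described in (a).

By Lemma 5, there are $\gamma>0$ and $\mu,\nu_m\in\mathcal M$ such that $\|\nu_m-\mu\|_{\mathcal G}>2a+\gamma$ and $\nu_m$ is obtained from $\mu$ by moving mass to the right by at most $1/m$. All these measures are carried by a nondegenerate interval $[A,B]\subset(0,\infty)$. Let $\lambda$ be uniform on it, and choose $\theta\in(0,1)$ with $(1-\theta)(2a+\gamma)>2a$.

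Let $c$ and $c^m$ be the quantile functions of $(1-\theta)\mu+\theta\lambda$ and $(1-\theta)\nu_m+\theta\lambda$. They are nondecreasing and Lipschitz with constant $(B-A)/\theta$. Their occupation measures belong to $\mathcal M$, and

$$0\le c^m-c\le1/m,\qquad\|\mathbb F_{c^m}-\mathbb F_c\|_{\mathcal G}>2a.$$

The $n$ increments of $\int\sqrt c\,dW$ form a Gaussian vector with covariance at least $(A/n)I$. Adding an independent vector $Z$ therefore changes their law in total variation by at most

$$\sqrt{n/A}\ \mathbb E\|Z\|_2, \tag{5.5}$$

where $\|\cdot\|_2$ is the Euclidean norm. Further independent summands common to both laws cannot increase this distance.

*Step 3: the jumps.* Put $n_0=1$. We construct jump martingales $J^1,J^2,\dots$, independent of each other and of $W$. At stage $k$, choose $m_k\ge2^k$ so large that

$$\sqrt{n_{k-1}/(Am_k)}\le2^{-k}. \tag{5.6}$$

Put $h_k=c^{m_k}-c$, and choose $g_k$ with $|\mathbb F_{c+h_k}g_k-\mathbb F_cg_k|>2a$. The auxiliary process

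$$\widetilde X^k=\int\sqrt{c+h_k}\,dW+\sum_{j<k}J^j$$

is of the kind described in (a). There is therefore an $n_k>n_{k-1}$ such that, under its law,

$$|T_{n_k}g_k-\mathbb F_{c+h_k}g_k|\le a\quad\text{with probability greater than }1/2. \tag{5.7}$$

Let $J^k=\int\sqrt{h_k}\,dL^k$, where $L^k$ is a compound Poisson process with rate $\alpha_k^{-2}$ and symmetric jumps $\pm\alpha_k$. As $\alpha_k\downarrow0$, the characteristic function of the increment of $J^k$ over an interval $I$ satisfies

$$\exp\Big(\int_I\alpha_k^{-2}\big(\cos(u\alpha_k\sqrt{h_k(s)})-1\big)\,ds\Big)\to\exp\Big(-\frac{u^2}2\int_Ih_k(s)\,ds\Big).$$

The vector of its $n_k$ independent increments thus converges weakly. After convolution with the Gaussian increments of $\int\sqrt c\,dW$, the densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. Choose $\alpha_k\le1$ so small that, at frequency $n_k$, the laws of the data from $\int\sqrt c\,dW+\sum_{j\le k}J^j$ and from $\widetilde X^k$ are within $2^{-k}$ in total variation.

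*Step 4: the limit.* The series

$$X=\int\sqrt c\,dW+\sum_{k\ge1}J^k$$

converges in $L^2$ to a martingale with independent increments and spot variance $c$. It satisfies Assumption 1 with $r=2$. Indeed, take

$$\Lambda(\{k\})=\Lambda(\{-k\})=\tfrac12\alpha_k^{-2},\qquad\delta(t,\pm k)=\pm\alpha_k\sqrt{h_k(t)},\qquad D(\pm k)=\alpha_k^2/m_k.$$

Then $\delta^2\le D\le1$ and $\int D\,d\Lambda=\sum_k1/m_k\le1$.

At any frequency, the increment vector of $J^j$ has expected Euclidean norm at most $m_j^{-1/2}$. By (5.5) and (5.6), the terms with $j>k$ change the law of the data at frequency $n_k$ by at most $2^{-k}$. The laws of the data from $X$ and from $\widetilde X^k$ are therefore within $2^{1-k}$ in total variation. By (5.7) and the choice of $g_k$,

$$\mathbb P(|T_{n_k}g_k-\mathbb F_cg_k|>a)\ge\tfrac12-2^{1-k}.$$

This contradicts the supposition in Step 2 and completes the proof of (a).

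*Step 5: part (b).* A right-continuous function has at most countably many discontinuities. If singletons are negligible, it is thus $\mu$-almost everywhere continuous for every $\mu\in\mathcal M$. Lemma 1 then gives $\beta^+(\mathcal G)=\beta(\mathcal G)$, so the lower bound follows from (a).

Since $\mathcal G$ is uniformly bounded, Lemma 1 allows us to construct $\Psi$ in (5.2) with $\pi$ in place of $\rho$. By Step 1, $\pi(\mathbb F_n^+,\mathbb F)\to0$ in probability. By (5.3), the estimator $\Psi(\mathbb F_n^+)$ has asymptotic error at most $\beta(\mathcal G)/2$. □

**Proof of Proposition 1.** By Lemma 6,

$$E_n\equiv\int_0^1\min\{1,|\hat c_t-c_t|/\ell_n\}\,dt\xrightarrow{\mathbb P}0.$$

(a) The total variation distance between $\mathbb F_n^+$ and $\mathbb F*\operatorname{Unif}[\ell_n,2\ell_n]$ is at most $E_n$. When $\mathbb F$ has a density, the latter measure converges to $\mathbb F$ in total variation, because translation is continuous in $L^1$.

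(b) Let $g$ be of Baire class one with $|g|\le M$. It is then the pointwise limit on $(0,\infty)$ of Lipschitz functions $g_n$ on $\mathbb R$ that are bounded by $M$. By repeating terms, we may assume that the Lipschitz constant of $g_n$ is at most $1/\ell_n$ for large $n$. Then $|\mathbb F_{\hat c}g_n-\mathbb Fg_n|\le(1+2M)E_n$, and $\mathbb Fg_n\to\mathbb Fg$ by bounded convergence.

Conversely, suppose that $T_ng$ is consistent, and truncate it at $\pm M$. Under $X=\sqrt x\,W$, its expectation is continuous in $x>0$ by Scheffé's lemma and converges to $g(x)$. Hence $g$ is of Baire class one. □
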